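# Deterministic worst-case bounds for recursive active set methods for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse deterministic recursive active set methods for the Linear Complementarity Problem (LCP) and the Bound Linear Complementarity Problem (BLCP) with an arbitrary P-matrix of order $n$. Hungerländer, Júdice and Rendl [10] show that their recursive method for these problems terminates, but do not bound its effort. For the BLCP we branch on two variables at a time and postpone every variable that has lost one of its bounds. This yields the exact solution after $O(1.9^n)$ linear systems, compared with $2^n$ for branching on single variables. For the LCP the best published deterministic bound is $O(\lambda^n)$ linear systems with $\lambda\approx1.606$, due to Szabó and Welzl [17]. By solving small subproblems with precomputed search trees, we reduce the total number of arithmetic operations to $O(\lambda^n2^{-\delta n^{1/3}})$ for a constant $\delta>0$. This count includes the precomputation, which needs exponential memory. The same factor can be saved for the BLCP. All bounds are independent of the size and conditioning of the data, and degenerate problems are allowed.

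**Key words.** linear complementarity problem, box constraints, P-matrix, active set methods, unique sink orientations, worst-case complexity.

## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and let $a_i\in\mathbb R\cup\{-\infty\}$ and $b_i\in\mathbb R\cup\{+\infty\}$ satisfy $a_i<b_i$ for $i=1,\dots,n$. The Bound Linear Complementarity Problem (BLCP) asks for $x,w\in\mathbb R^n$ with

$$w=Qx+q,\qquad a\le x\le b, \tag{1a}$$

$$w_i>0\ \Rightarrow\ x_i=a_i,\qquad w_i<0\ \Rightarrow\ x_i=b_i. \tag{1b}$$

The choice $a_i=0$, $b_i=+\infty$ for all $i$ gives the Linear Complementarity Problem (LCP). Throughout, $Q$ is a P-matrix, that is, every principal minor of $Q$ is positive. Then (1) has exactly one solution. The books [3, 5] cover the theory and the applications, such as contact problems and economic equilibria.

Variables without a finite bound can be eliminated. We therefore assume that $n_1$ variables have one finite bound and the other $n_2=n-n_1$ have two.

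Many finite methods are known, among them Lemke's method and single or block principal pivoting methods [3, 11]. Several of them can take exponentially many steps [15]. Hungerländer, Júdice and Rendl [10] globalize the semi-smooth Newton method by recursive calls in which some variables are fixed. Their main results, Theorems 6 and 8 in [10], state finite termination for the LCP and the BLCP. Interior-point methods have explicit bounds, but these depend on the handicap of $Q$ or of a rescaling of $Q$, and give no polynomial bound for general P-matrices [4, 12, 14].

Bounds in terms of $n$ alone come from the cube orientations of Stickney and Watson [16]. The improved Fibonacci Seesaw of Szabó and Welzl [17] solves an LCP deterministically with $O(\lambda^n)$ linear systems, where $\lambda\approx1.606$. Its query bound is still the deterministic record for general unique sink orientations, see [1]. Randomization gives the smaller expected bound $O(1.4143^n)$ for the LCP [6], but here we consider deterministic methods only. A BLCP with finite bounds has $3^n$ active sets. Branching on one variable at a time needs at most $2^n$ linear systems (Lemma 2 below), and we know of no smaller deterministic bound in the literature.

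In this paper we replace finite termination by the following two guarantees, where $\mu=\sqrt{2+\lambda}<1.9$.

- Every BLCP with a P-matrix can be solved deterministically with $O(\lambda^{n_1}\mu^{n_2})$ linear systems and polynomial memory (Theorem 11).
- With exponential memory, $O(\lambda^{n_1}\mu^{n_2}2^{-\delta n^{1/3}})$ arithmetic operations suffice, for a constant $\delta>0$ (Theorems 9 and 12).

The first result lowers the base for box constraints. The second improves the deterministic running time for the LCP by a superpolynomial factor, but it does not lower the base $\lambda$. Our methods solve the same kind of linear systems as the method in [10]. They use sign comparisons in place of a merit function, and their iterates need not be primal feasible.

Section 2 introduces the subproblems and the comparison argument, and recalls the result of Szabó and Welzl. Section 3 treats the LCP and Section 4 the BLCP. We close with some open questions.

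**Notation:** We put $\mathcal N=\{1,\dots,n\}$ and $[k]=\{1,\dots,k\}$. For $\mathcal I,\mathcal J\subseteq\mathcal N$, the corresponding subvector and submatrix are $x_{\mathcal I}$ and $Q_{\mathcal I,\mathcal J}$, and $Q_{\mathcal I}=Q_{\mathcal I,\mathcal I}$. The empty matrix has determinant one. Comparisons and table accesses count as arithmetic operations.

## 2 Active Sets and Subproblems

### 2.1 Basic Notation and Description

We describe an active set by a **state vector** $s\in\{L,F,U\}^n$. The letters stand for lower bound, free and upper bound, and $L$ or $U$ is allowed only if that bound is finite. We write $[x,w]=\mathrm{KKT}(s)$ for the solution of

$$w=Qx+q,\qquad x_i=a_i\ \ (s_i=L),\qquad w_i=0\ \ (s_i=F),\qquad x_i=b_i\ \ (s_i=U). \tag{2}$$

If $\mathcal I=\{i:s_i=F\}$, then (2) reduces to one linear system with the nonsingular matrix $Q_{\mathcal I}$. We call its evaluation a **solve**.

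The problem is **nondegenerate** if every state vector satisfies $x_i\notin\{a_i,b_i\}$ for $i\in\mathcal I$ and $w_i\ne0$ for $i\notin\mathcal I$.

**Remark 1** *We may assume nondegeneracy, by the usual symbolic perturbation of $q$ to $q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^\top$. For $i\in\mathcal I$ the value $x_i$ becomes a nonconstant polynomial in $\varepsilon$, because $Q_{\mathcal I}^{-1}$ has no zero row. For $i\notin\mathcal I$ the coefficient of $\varepsilon^i$ in $w_i$ is one. Hence the perturbed problem is nondegenerate for all small $\varepsilon>0$, and every sign is that of the lowest nonzero coefficient. A solve, including these signs, takes $O(n^3)$ operations. Our methods use only such signs. If a state vector solves the perturbed problem for all small $\varepsilon>0$, then by continuity it solves (1).*

A **subproblem** is a product $M=M_1\times\dots\times M_n$ of sets of allowed states, where each $M_i$ is a singleton, $\{L,F\}$, $\{F,U\}$ or $\{L,F,U\}$. It has **type** $(p,r)$ if $p$ factors have two elements and $r$ factors have three.

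Let $s\in M$ and $[x,w]=\mathrm{KKT}(s)$. The index $i$ is **violated** at $s$ with respect to $M$ in the four situations of Table 1. In the first two we say that $i$ is violated **towards** $L$ or $U$, respectively.

| $s_i$ | $M_i$ contains | sign condition |
|---|---|---|
| $F$ | $L$ | $x_i<a_i$ |
| $F$ | $U$ | $x_i>b_i$ |
| $L$ | $F$ | $w_i<0$ |
| $U$ | $F$ | $w_i>0$ |

Table 1: The ways in which an index can be violated.

The vector $s\in M$ **solves** $M$ if no index is violated. Problem (1) is the subproblem of type $(n_1,n_2)$ that contains all state vectors. We write $M[i\to S]$ for the subproblem in which $M_i$ is replaced by $S$, and omit the braces of singletons.

### 2.2 Comparing Two Active Sets

We use the classical fact that a P-matrix reverses the sign of no nonzero vector: for $z\ne0$ there is an index $i$ with $z_i(Qz)_i>0$ [3, Theorem 3.3.4]. Let $[x,w]=\mathrm{KKT}(s)$ and $[y,v]=\mathrm{KKT}(t)$. We say that $i$ **separates** $s$ and $t$ if

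$$(x_i-y_i)(w_i-v_i)>0. \tag{3}$$

**Lemma 1** *Let $s,t\in M$ be distinct, and consider violations with respect to $M$.*

a) *Some index separates $s$ and $t$.*

b) *The index $i$ does not separate them if $s_i=t_i$, or if $i$ is violated at neither of them.*

c) *Let $s_i=F$ and $t_i\in\{L,U\}$. Then $i$ separates $s$ and $t$ if and only if exactly one of the following holds: $i$ is violated at $s$ towards $t_i$, or $i$ is violated at $t$.*

*Proof.* a) By nondegeneracy, $s_i\ne t_i$ implies $x_i\ne y_i$. So $z=x-y$ is nonzero, and $w-v=Qz$.

b) If $s_i=t_i$, one factor in (3) vanishes. Otherwise we may assume by symmetry that $(s_i,t_i)$ is $(L,F)$, $(F,U)$ or $(L,U)$. In the last case $M_i$ also contains $F$. If $i$ is violated at neither vector, Table 1 and nondegeneracy give $x_i<y_i$ and $w_i>v_i$ in all three cases.

c) For $t_i=L$ the product in (3) is $-(x_i-a_i)v_i$. It is positive if and only if exactly one of the nonzero numbers $x_i-a_i$ and $v_i$ is negative. The case $t_i=U$ is symmetric. $\square$

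The lemma gives the elementary bound mentioned in the introduction.

**Lemma 2 (Branching on one index)** *Every subproblem $M$ has exactly one solution. Let $|M_i|\ge2$ and let $s$ solve $M[i\to F]$. Then either $s$ solves $M$, or $i$ is violated at $s$ towards a state $\sigma$ and the solution of $M[i\to\sigma]$ solves $M$. In particular, a subproblem of type $(p,r)$ can be solved with at most $2^{p+r}$ solves.*

*Proof.* Uniqueness follows from Lemma 1a) and b). We prove the rest by induction on $p+r$, the case $p+r=0$ being trivial. With respect to $M$, only $i$ can be violated at $s$. Suppose that it is violated towards $\sigma$, and let $t$ solve $M[i\to\sigma]$. By Lemma 1a) and b), the index $i$ separates $s$ and $t$. By Lemma 1c) it is not violated at $t$, so $t$ solves $M$. $\square$

Suppose that the solution $s^*$ of $M$ lies in a subproblem $M'\subseteq M$. Then $s^*$ is also the solution of $M'$, because shrinking a factor creates no violations. The next lemma tells us how factors may be shrunk.

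**Lemma 3 (Information on the solution)** *Let $s^*$ solve $M$, and let $s\in M$ with $s\ne s^*$. Then there is an index $i$ such that either*

- *$s_i=F$, and $i$ is violated at $s$ towards $s_i^*$, or*
- *$s_i\in\{L,U\}$, $i$ is violated at $s$, and $s_i^*\ne s_i$.*

*Proof.* Let $[x,w]=\mathrm{KKT}(s)$ and $[x^*,w^*]=\mathrm{KKT}(s^*)$, and let $i$ separate $s$ and $s^*$. By Lemma 1b), $i$ is violated at $s$ and $s_i\ne s_i^*$. This settles the case $s_i\in\{L,U\}$.

Now let $s_i=F$, and let $i$ be violated towards $L$. Then $x_i<a_i\le x_i^*$ and $w_i=0$, so (3) gives $w_i^*>0$. Since $F\in M_i$ and $i$ is not violated at $s^*$, we get $s_i^*=L$. A violation towards $U$ is symmetric. $\square$

### 2.3 Review of the Fibonacci Seesaw

A map $o$ from $\{0,1\}^k$ to the subsets of $[k]$ is the **outmap** of a unique sink orientation if and only if it has the following property [17]:

$$\text{for all }u\ne u'\text{ there is an }i\text{ with }u_i\ne u_i'\text{ that lies in exactly one of }o(u),\,o(u'). \tag{4}$$

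Such a map is injective and hence bijective. The vertex $u$ with $o(u)=\emptyset$ is its **sink**.

**Theorem 4 (Szabó and Welzl [17])** *There is a deterministic algorithm, the improved Fibonacci Seesaw, that finds and evaluates the sink of any map satisfying (4) with $O(\lambda^k)$ evaluations of the map. Here $\lambda$ is a constant with $1.6<\lambda<1.61$.*

The algorithm is a recursion on faces of the cube. It needs polynomial memory and polynomial work per evaluation. We use it as a black box, through the following version of the reduction in [16] and of the inherited orientations in [17].

**Lemma 5** *Let $M$ have type $(p,0)$, and let $\mathcal E$ be a set of $k$ indices with two states. For each choice $u$ of states on $\mathcal E$, let $s(u)$ solve the subproblem in which these states are fixed. Let $o(u)$ be the set of indices violated at $s(u)$ with respect to $M$. Then $o(u)\subseteq\mathcal E$, the map $o$ satisfies (4), and $s(u)$ solves $M$ if $u$ is the sink.*

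*Proof.* The factors outside $\mathcal E$ are unchanged, so no index outside $\mathcal E$ is violated at $s(u)$. This gives the first and the last claim. For $u\ne u'$, let $i$ separate $s(u)$ and $s(u')$. Lemma 1b) gives $i\in\mathcal E$ and $u_i\ne u_i'$. As $|M_i|=2$, Lemma 1c) shows that $i$ lies in exactly one of $o(u)$ and $o(u')$. $\square$

Taking $k=p$, we see that a subproblem of type $(p,0)$ needs $O(\lambda^p)$ solves.

## 3 A Faster Method for LCPs with P-Matrices

The seesaw generates exponentially many small subproblems. It therefore pays to prepare in advance for all subproblems of a small order. Subsection 3.1 constructs the search trees for this purpose, and Subsection 3.2 balances their cost against the saving. The device of precomputing a decision tree for small instances goes back to Fredman [8].

### 3.1 Search Trees for Small LCPs

Consider a nondegenerate LCP of order $k$ with P-matrix $R$ and vector $c$. We identify its state vectors with their sets $\mathcal I\subseteq[k]$ of free indices, and let $o_{R,c}(\mathcal I)$ be the set of violated indices. Let $\mathcal O_k$ be the set of all maps $o_{R,c}$ that arise in this way. By Lemma 5 each of them is injective.

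The bound on $|\mathcal O_k|$ in the next lemma is due to Foniok, Gärtner, Klaus and Sprecher [7]. We also need to list the maps, and for this we use a theorem of Basu, Pollack and Roy [2]:

> Given $h$ integer polynomials of degree at most $d\ge2$ in $\nu$ variables, with coefficients of at most $\tau$ bits, the list of all sign vectors that they attain on $\mathbb R^\nu$ can be computed deterministically with $h^{O(\nu)}d^{O(\nu)}\tau^{O(1)}$ bit operations.

**Lemma 6** *We have $|\mathcal O_k|\le2^{O(k^3)}$, and $\mathcal O_k$ can be listed deterministically with $2^{O(k^3)}$ operations.*

*Proof.* Let $[x,w]$ be the pair that belongs to $\mathcal I$. For $i\in\mathcal I$, Cramer's rule expresses $-x_i\det R_{\mathcal I}$ as the determinant of $R_{\mathcal I}$ with column $i$ replaced by $c_{\mathcal I}$. For $i\notin\mathcal I$, the Schur determinant formula gives

$$w_i\det R_{\mathcal I}=\det\begin{pmatrix}R_{\mathcal I}&c_{\mathcal I}\\ R_{\{i\},\mathcal I}&c_i\end{pmatrix}.$$

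Together with the principal minors of $R$, these determinants form a family of at most $(k+1)2^k$ polynomials in the $k^2+k$ entries of $(R,c)$. They have degree at most $k$ and coefficients in $\{0,\pm1\}$. By the theorem above, their attainable sign vectors can be listed with $2^{O(k^3)}$ operations.

We keep the sign vectors in which all principal minors are positive and no entry is zero. These belong exactly to the nondegenerate LCPs with a P-matrix, and each of them determines $o_{R,c}$. After removing duplicates we have $\mathcal O_k$. $\square$

We search $\mathcal O_k$ by majority votes. This is the halving strategy from learning theory, see Littlestone [13] and Hegedűs [9].

**Lemma 7 (Search trees)** *With $2^{O(k^3)}$ operations one can construct a search tree, depending only on $k$, that solves every nondegenerate LCP of order $k\ge1$ with a P-matrix in $O(k^3)$ solves.*

*Proof.* Each node carries the nonempty set $\mathcal V\subseteq\mathcal O_k$ of maps that agree with the results of the preceding solves. At the root $\mathcal V=\mathcal O_k$. The next set $\mathcal I$ to be evaluated is chosen as follows.

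**Case 1:** For some $\mathcal I$, no value $o(\mathcal I)$ is shared by more than half of the maps $o\in\mathcal V$.

We evaluate this $\mathcal I$. At most half of $\mathcal V$ agrees with the result.

**Case 2:** For every $\mathcal I$, some value $\hat o(\mathcal I)$ is shared by more than half of the maps in $\mathcal V$.

For $\mathcal I\ne\mathcal J$ the two majorities have a common member $o$. Hence
$$\hat o(\mathcal I)=o(\mathcal I)\ne o(\mathcal J)=\hat o(\mathcal J).$$
So $\hat o$ maps the subsets of $[k]$ injectively to themselves, and $\hat o(\mathcal I)=\emptyset$ for some $\mathcal I$. We evaluate this $\mathcal I$. Either it solves the LCP, or less than half of $\mathcal V$ agrees with the result.

In both cases the node gets one child for each nonempty result that occurs in $\mathcal V$. The map of the given LCP always stays in $\mathcal V$. Thus at most $\log_2|\mathcal O_k|=O(k^3)$ solves are unsuccessful.

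The sets $\mathcal V$ on one level of the tree are disjoint, so there are at most $|\mathcal O_k|(1+\log_2|\mathcal O_k|)$ nodes. Each node is processed with $|\mathcal O_k|\,2^{O(k)}$ operations, and Lemma 6 gives the stated cost. We store the children of a node in a binary trie, so that one step in the tree takes $O(k)$ operations. $\square$

### 3.2 Using the Trees in the Recursion

The trees apply to all small subproblems of (1) that have no factor with three states.

**Lemma 8** *Let $m\ge1$, and suppose that the trees of orders $1,\dots,m$ are available. Then every subproblem of type $(p,0)$ can be solved with*

$$O\big(m^3(\lambda^{p-m}+1)\big) \tag{5}$$

*solves, and with work polynomial in $n$ per solve.*

*Proof.* For $p=0$ one solve suffices. Next let $1\le p\le m$. Let $\mathcal H$ be the set of indices with two states, and let $\mathcal G=\{i:M_i=\{F\}\}$. We substitute the values of the variables that are fixed at a bound, and eliminate $x_{\mathcal G}$ by means of $w_{\mathcal G}=0$. This gives $w_{\mathcal H}=R'x_{\mathcal H}+c'$ with

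$$R'=Q_{\mathcal H}-Q_{\mathcal H,\mathcal G}Q_{\mathcal G}^{-1}Q_{\mathcal G,\mathcal H},\qquad \det R'_{\mathcal J}=\frac{\det Q_{\mathcal G\cup\mathcal J}}{\det Q_{\mathcal G}}>0\quad(\mathcal J\subseteq\mathcal H).$$

For $i\in\mathcal H$ we replace $(x_i,w_i)$ by $(x_i-a_i,w_i)$ if $M_i=\{L,F\}$, and by $(b_i-x_i,-w_i)$ if $M_i=\{F,U\}$. The result is a nondegenerate LCP of order $p$ with the same violated indices. Its matrix is $DR'D$ for a diagonal matrix $D$ with diagonal entries $\pm1$, and hence a P-matrix. The tree of order $p$ solves it with $O(m^3)$ solves.

If $p>m$, we choose a set $\mathcal E$ of $p-m$ indices with two states and apply Theorem 4 to the map in Lemma 5. Each of the $O(\lambda^{p-m})$ evaluations requires the solution of a subproblem of type $(m,0)$, which takes $O(m^3)$ solves. $\square$

Table 2 summarizes the procedure.

```
Procedure OneSided(M)
Input:  A subproblem M of type (p,0).
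Output: The solution of M.

if p = 0:  evaluate and return the only element of M.
if p ≤ m:  solve M with the search tree of order p and return the result.
Choose a set E of p − m indices with two states.
Run the improved Fibonacci Seesaw on the states of E.
    To evaluate a choice u, fix u in M and call OneSided.
Return the state vector found at the sink.
```

Table 2: The method for subproblems without two-sided variables. For $m=0$ no trees are used.

By Lemma 7 there is an absolute constant $K$ such that all trees of orders $1,\dots,m$ can be built with at most $2^{Km^3}$ operations. We choose

$$m=\Big\lfloor\big(n/(2K)\big)^{1/3}\Big\rfloor. \tag{6}$$

Then the precomputation costs at most $2^{n/2}$ operations.

**Theorem 9** *There is a constant $\delta>0$ such that the method in Table 2, with $m$ given by (6), solves every LCP of order $n$ with a P-matrix deterministically in $O(\lambda^n2^{-\delta n^{1/3}})$ arithmetic operations. This includes the construction of the trees.*

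*Proof.* We may assume that $n$ is large. By Lemma 8 and Remark 1 the total cost is at most $2^{n/2}+n^{O(1)}\lambda^{n-m}$. The first term is negligible, because $\sqrt2<\lambda$. Since $m=\Theta(n^{1/3})$, the polynomial factor is at most $\lambda^{m/2}$ for large $n$, and $\lambda^{-m/2}\le2^{-\delta n^{1/3}}$ for a suitable $\delta>0$. $\square$

## 4 Extension to BLCPs with P-Matrices

Applying Lemma 2 twice removes two indices with three states at the price of four recursive calls. We now do this with three calls, in the last of which one of the two indices keeps two states. We do not branch on that index at once. It is passed down the recursion and handled together with all other such indices by the procedure in Table 2, where it contributes a factor $\lambda$ rather than $2$.

Let $M$ have type $(p,r)$ with $r\ge2$, and let $s^*$ be its solution. We choose distinct indices $i,j$ with $M_i=M_j=\{L,F,U\}$ and compute the solution $s$ of $M[i\to F,\ j\to F]$, which has type $(p,r-2)$. All violations below refer to $M$. Only $i$ and $j$ can be violated at $s$, so there are three cases.

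**Case 1:** Neither index is violated.

Then $s=s^*$.

**Case 2:** Exactly one index is violated, say $j$ towards $\sigma_j$.

Lemma 3 gives $s_j^*=\sigma_j$. Hence $s^*$ is the solution of $M[j\to\sigma_j]$, which has type $(p,r-1)$.

**Case 3:** The index $i$ is violated towards $\sigma_i$, and $j$ is violated towards $\sigma_j$.

Lemma 3 gives

$$s_i^*=\sigma_i\quad\text{or}\quad s_j^*=\sigma_j. \tag{7}$$

We compute the solution $t$ of $M[i\to\sigma_i,\ j\to\sigma_j]$, which has type $(p,r-2)$. Again only $i$ and $j$ can be violated at $t$. By Lemma 1a) and b), one of them separates $s$ and $t$. After exchanging names we may assume that it is $i$. Since $i$ is violated at $s$ towards $t_i$, Lemma 1c) shows that $i$ is not violated at $t$.

(a) If $j$ is not violated at $t$ either, then $t=s^*$.

(b) Otherwise $j$ is the only index violated at $t$. Lemma 3, applied to $t$, gives $s_j^*\ne\sigma_j$, and then (7) gives $s_i^*=\sigma_i$. Hence $s^*$ is the solution of

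$$M\big[i\to\sigma_i,\ j\to\{L,F,U\}\setminus\{\sigma_j\}\big], \tag{8}$$

which has type $(p+1,r-2)$.

The comparison of $s$ and $t$ is modelled on the comparison of antipodal vertices in the seesaw [17]. With three states there is no fixed antipode, so the first call is used to select it. The case distinction proves the following lemma.

**Lemma 10 (Branching on two indices)** *A subproblem of type $(p,r)$ with $r\ge2$ can be solved by solving either*

- *at most one subproblem of type $(p,r-2)$ and one of type $(p,r-1)$, or*
- *at most two subproblems of type $(p,r-2)$ and one of type $(p+1,r-2)$.*

The complete method is given in Table 3.

```
Procedure TwoSided(M)
Input:  A subproblem M of type (p,r).
Output: The solution of M.

if r = 0:  return OneSided(M).
if r = 1:  branch on the index with three states as in Lemma 2,
           using at most two calls of OneSided, and return the result.
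Choose distinct i, j with three states.
s ← TwoSided(M[i→F, j→F]).
Case 1: no index is violated at s.
    return s.
Case 2: only k ∈ {i,j} is violated at s, towards σ_k.
    return TwoSided(M[k→σ_k]).
Case 3: i and j are violated at s, towards σ_i and σ_j.
    t ← TwoSided(M[i→σ_i, j→σ_j]).
    if no index is violated at t:  return t.
    Rename i and j so that j is the index violated at t.
    return TwoSided(M[i→σ_i, j→{L,F,U}∖{σ_j}]).
```

Table 3: The recursive active set method for BLCPs.

**Example 1** *Let*

$$Q=\begin{pmatrix}1&2\\-2&1\end{pmatrix},\qquad q=\begin{pmatrix}6\\-2\end{pmatrix},\qquad a=\begin{pmatrix}0\\0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

*The state vector $(F,F)$ gives $x=(-2,-2)^\top$, so both indices are violated towards $L$. The vector $(L,L)$ gives $w=(6,-2)^\top$, so only the second index is violated. Case 3(b) fixes $s_1=L$ and leaves $s_2\in\{F,U\}$. The solution of this subproblem is $(L,U)$, with $x=(0,1)^\top$ and $w=(8,-1)^\top$. A single postponed index saves nothing. The gain arises when many of them reach the seesaw together.*

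Recall that $\mu=\sqrt{2+\lambda}<\sqrt{3.61}=1.9$.

**Theorem 11** *Consider a BLCP with a P-matrix in which $n_1$ variables have one finite bound and $n_2$ have two. The method in Table 3, with $m=0$, finds its unique solution deterministically with $O(\lambda^{n_1}\mu^{n_2})$ solves. It needs polynomial work per solve and polynomial memory. In particular, $O(1.9^n)$ solves always suffice.*

*Proof.* Correctness follows by induction on $r$ from Theorem 4 and Lemmas 2, 5 and 10. Let $T(p,r)$ be the largest number of solves on a subproblem of type $(p,r)$. For a constant $C$ we have $T(p,0)\le C\lambda^p$, and

$$T(p,1)\le2\,T(p,0). \tag{9}$$

For $r\ge2$, Lemma 10 gives

$$T(p,r)\le\max\big\{T(p,r-2)+T(p,r-1),\ \ 2\,T(p,r-2)+T(p+1,r-2)\big\}. \tag{10}$$

We show by induction on $r$ that $T(p,r)\le2C\lambda^p\mu^r$ for all $p$. This is clear for $r\le1$. For $r\ge2$ the right-hand side of (10) is at most

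$$2C\lambda^p\mu^{r-2}\max\{1+\mu,\ 2+\lambda\}=2C\lambda^p\mu^r,$$

because $1+\mu<3<2+\lambda=\mu^2$. The recursion has depth $O(n)$ and stores polynomially many numbers on each level. $\square$

Finally we combine the two-index step with the search trees.

**Theorem 12** *There is a constant $\delta>0$ such that, under the assumptions of Theorem 11, the method in Table 3 with $m$ given by (6) finds the unique solution deterministically in*

$$O\big(\lambda^{n_1}\mu^{n_2}\,2^{-\delta n^{1/3}}\big)$$

*arithmetic operations, including the construction of the trees.*

*Proof.* We may assume that $n$ is large, so that $m\ge1$. The inequalities (9) and (10) remain valid, and Lemma 8 gives $T(p,0)\le C'm^3(\lambda^{p-m}+1)$ for a constant $C'$. We claim that

$$T(p,r)\le2C'm^3\big(\lambda^{p-m}\mu^r+3^{r/2}\big). \tag{11}$$

This holds for $r\le1$. In the induction step we treat the two summands separately in each branch of (10). The first is handled as in Theorem 11. For the second we use $1+\sqrt3\le3$ in the first branch and $2+1=3$ in the second.

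Since $\lambda>1.09$ and $\mu/\sqrt3>\sqrt{1.2}>1.09$, we have

$$3^{n_2/2}\le1.09^{-n}\lambda^{n_1}\mu^{n_2}.$$

Since $\mu>\lambda>1.09\sqrt2$, the cost $2^{n/2}$ of the trees satisfies the same bound. For large $n$ we have $1.09^{-n}\le\lambda^{-m}$. So the total number of operations is at most $n^{O(1)}\lambda^{-m}\lambda^{n_1}\mu^{n_2}$, and we conclude as in Theorem 9. $\square$

**Remark 2** *Every solve is carried out on the original data, and the recursion is steered by state vectors and signs only. For rational input, Theorems 9, 11 and 12 therefore also bound the number of bit operations, up to a factor polynomial in the input length.*

## 5 Conclusion

We have given deterministic recursive active set methods with explicit worst-case guarantees for all LCPs and BLCPs with a P-matrix. For box constraints, branching on two indices and postponing one-sided variables lowers the base from $2$ to $\sqrt{2+\lambda}<1.9$, with polynomial memory. Precomputed search trees save a further factor $2^{\Omega(n^{1/3})}$ for both problems.

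These results are theoretical. The bounds remain exponential, the trees are far too large for practical use, and we have made no computational experiments. Two questions are left open: whether the deterministic base $\lambda$ for the LCP can be lowered, and whether the BLCP can be solved with the same base as the LCP.
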